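# Gap Estimation and Regret in MDPs Whose Gaps Are Preserved Only up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning against an adversary that may replace the losses and the transitions in every episode, provided that each suboptimality gap stays within a factor $\kappa$ of a fixed unknown value. In bandits such slack is harmless. We show that with horizon $H$, polynomially many states, and any fixed $\kappa>1$, the minimax regret over $T$ episodes is $\exp(\tilde\Theta(\sqrt H))\sqrt T$, up to a logarithmic factor in $T$. The dependence on $H$ is thus superpolynomial, but far below the exponential cost of an unrestricted adversary. For $K$ actions and $\ln H\ll\ln\kappa\ll H$ we determine the exponent including its constant: it is $(1+o(1))\sqrt{H\ln K\ln\kappa}$. The upper bound comes from a gap estimator that applies importance weights over windows of about $\sqrt H$ steps. The same estimator achieves regret logarithmic in $T$.

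## 1. Introduction

A stochastically constrained adversary may move the expected losses of a bandit in any way that keeps the gaps between the arms fixed (Wei & Luo, 2018; Zimmert & Seldin, 2021). With this regime in mind, Anonymous (2024) proposed a gap estimator for EXP3++ (Seldin & Slivkins, 2014; Seldin & Lugosi, 2017). It combines ordinary importance weighting with implicit exploration and aims to recover every gap within a factor of two. They conjectured that the approach extends to reinforcement learning.

Their accuracy target suggests a question. If the learner only needs the gaps up to a factor of two, is it enough that the environment preserves them up to a factor of two? In bandits it is. The regret then still satisfies a self-bounding constraint, and Tsallis-INF keeps its logarithmic guarantee (Zimmert & Seldin, 2021). We ask the question for Markov Decision Processes (MDPs), where the adversary can also move the transitions.

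Earlier work on changing MDPs mostly restricts the transitions directly. If they are fixed, a self-bounding constraint again gives polylogarithmic regret (Jin et al., 2021). If they deviate from a fixed kernel by a total amount $C^P$, the regret is $\tilde O(\sqrt T+C^P)$, with a gap-dependent refinement (Jin et al., 2023). Another option is to let only part of the dynamics be adversarial (Schlisselberg et al., 2026). None of these restrictions holds when all the transitions change substantially in every episode. In that case the general problem is computationally hard (Abbasi-Yadkori et al., 2013), and its regret is $\Omega(\min\{T,\sqrt{2^HT}\})$ (Tian et al., 2021). Importance weighting of entire episodes pays a factor $K^{H/2}$, and we know of no better published bound for environments with approximately preserved gaps.

We show that the right factor for these environments is $\exp(\tilde\Theta(\sqrt H))$. Our algorithm attains it, estimates the gaps within a constant factor, and has logarithmic gap-dependent regret, all against an adaptive adversary. Our lower bound holds for an oblivious adversary with deterministic transitions. It rules out polynomial dependence on $H$ even if the gaps fluctuate by a relative amount of only $(\ln H)^4/H$.

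The main difficulty is that the return of an action includes the regret of the actions that follow it. There are two ways to remove this bias. Importance weights remove it exactly, at a variance of $K^m$ for $m$ steps. Subtracting bounds on the later gaps adds little variance, but inflates the error by a factor of at least $\kappa$ each time one bound is built from another. Using importance weights inside blocks of $m$ steps and gap bounds between blocks costs roughly $K^{m/2}\kappa^{H/m}$, which is minimized at $m$ of order $\sqrt H$. The lower bound shows that this compromise is essentially forced. In our construction, the adversary uses the slack in each block to cancel the visible effect of the preceding block.

Several of our tools are borrowed. The separate treatment of upper and lower bounds on the losses follows Anonymous (2024). Inside a block we run EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015). We also use action elimination (Even-Dar et al., 2006), phases that discard old data (Zhang et al., 2020), and clipping (Simchowitz & Jamieson, 2019). Hiding a combination lock behind uninformative observations is an idea of Krishnamurthy et al. (2016) and Tian et al. (2021).

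Section 2 defines the model, Section 3 describes the estimator, Section 4 gives the regret bounds, and Section 5 discusses their limits. The proofs are in the appendix.

## 2. Problem Setting

There are $K\ge2$ actions and $S$ states, arranged in $H$ layers. Before episode $t\in\{1,\dots,T\}$ the environment selects an MDP $M_t$, possibly depending on the earlier episodes. The MDP specifies an initial state in the first layer and, for each state and action, the distribution of the loss and of a state in the next layer. Losses are nonnegative, and their sum from any state to the end of the episode is at most 1. The learner observes only its own states $s_{t,h}$, actions $a_{t,h}$, and losses.

Let $Q_t$ and $V_t$ be the optimal value functions of $M_t$, with $V_t=0$ after the last layer. The gaps of $M_t$ are $\Delta_t(s,a)=Q_t(s,a)-V_t(s)\in[0,1]$. The regret is the expected total loss minus $\mathbb E\sum_tV_t(s_{t,1})$. By telescoping, it equals

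$$R(T)=\mathbb E\sum_{t=1}^T\sum_{h=1}^H\Delta_t(s_{t,h},a_{t,h}).\tag{1}$$

For $\kappa\geq1$, we call the environment *$\kappa$-constrained* if there is a fixed function $\Delta\ge 0$ such that

$$\Delta(s,a)\le\Delta_t(s,a)\le\kappa\Delta(s,a)\qquad\text{for all }t,s,a.$$

The learner knows $\kappa$, $T$, and the state space, but not $\Delta$. For a single state and $\kappa=1$ this is the stochastically constrained bandit.

An action is *optimal* at $s$ if $\Delta(s,a)=0$, and ties are allowed. The optimal actions are the same in all episodes, so we fix a deterministic policy $\pi^*$ that is optimal in every $M_t$. We write $\Delta_{\min}$ for the smallest positive value of $\Delta$, and $(x)_+=\max\{x,0\}$.

## 3. Windowed Gap Estimation

Set

$$\Lambda=24\kappa KH,\qquad\beta=S\ln K+\ln(4KST^2).$$

We cut the layers into consecutive blocks, numbered backwards, so that an episode starts in block $J$ and ends in block 1. Block $j$ has $\lfloor2j\ln\Lambda/\ln K\rfloor+1$ layers, except that block $J$ is shortened to fit. These lengths sum to at least $J^2\ln\Lambda/\ln K$ before shortening, so

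$$J\le\left\lceil\sqrt{H\ln K/\ln\Lambda}\right\rceil.\tag{2}$$

The *window* of a state $s$ consists of the layers that follow it within its block. A *window policy* assigns an action to every state in the window. For $s$ in block $j$, the number of action sequences in its window is at most $N(s):=\Lambda^{2j}$.

Each state keeps a set $\mathcal A(s)$ of active actions and a *certificate* $u(s)$, which is meant to bound the gaps of all of them. Only active actions are ever played. Each state works in phases of doubling length $n(s)$, and uses the implicit exploration parameter $\gamma(s)=\sqrt{\beta/(n(s)N(s))}$.

---

**Algorithm 1** Windowed Importance-Weighted Gap Estimation

For all $s$, set $\mathcal A(s)=\{1,\dots,K\}$, $u(s)=1$, $n(s)=1$, $\hat\Delta(s,\cdot)=0$, and $L^{IX}_s(\cdot)=0$. In each episode do the following.

**1. Play.** At each step, in state $s$, toss a fresh coin with heads probability $1/H$.

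- On heads, cancel any running probe and start a *probe* of $s$. Play an action $A$ drawn uniformly from $\mathcal A(s)$. Independently, draw a window policy from $\rho_s(\pi)\propto\exp(-2\gamma(s)L_s^{IX}(\pi))$, restricted to the policies that use only active actions.
- On tails, follow the policy of the running probe. If there is none, play any active action (this is a plug-in point for other algorithms).

A probe that lasts to the end of its block stops there and is called *complete*.

**2. Record.** After the episode, process each complete probe, say of state $s$. Let $Y$ be the total loss from $s$ onwards. Let $B$ be the sum of $u(s')$ over the states $s'$ visited after the block of $s$. Let $p$ be the $\rho_s$-probability of the policies that agree with the actions played in the window. Put $z=(Y-B+H-1)/H\in[0,1]$, and add $z/(p+\gamma(s))$ to $L^{IX}_s(\pi)$ for each of these policies.

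**3. Estimate.** For every $s$ whose current phase has reached $n=n(s)$ complete probes $(A_i,Y_i,B_i)$, compute, for $a\in\mathcal A(s)$,

$$\hat\mu(a)=\frac{|\mathcal A(s)|}n\sum_{i=1}^n\mathbb 1(A_i=a)Y_i,\qquad w=K\left(\frac1n\sum_{i=1}^nB_i+8H\sqrt{\frac{N(s)\beta}n}\right),$$

$$\hat\Delta(s,a)=\Big(\hat\mu(a)-\min_{b\in\mathcal A(s)}\hat\mu(b)-w\Big)_+.$$

Deactivate the actions with $\hat\Delta(s,a)\ge2w$, and set $u(s)=\min\{1,4\kappa w\}$. Start a new phase with $n(s)=2n$ and $L_s^{IX}=0$.

---

The ordinary importance-weighted estimate $\hat\mu(a)$ is biased upwards, since play after $s$ may be suboptimal. Implicit exploration supplies the bound in the other direction: it shows that this bias is controlled by the observable sum $\sum_iB_i$. Our guarantees are expressed through

$$\Gamma=\exp\sqrt{H\ln K\ln\Lambda},\qquad\Psi=76\,HS\beta\Lambda^4\,\Gamma^2.$$

Thus $\Psi$ is $\Gamma^2$ times a factor that is polynomial in $S,K,H,\kappa$ and logarithmic in $T$.

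**Proposition 3.1.** *In any $\kappa$-constrained environment, with probability at least $1-1/T$, Algorithm 1 satisfies the following in every episode $t$ and for all $s,a$.*

1. *All optimal actions are active.*
2. *If $a$ is active at $s$, then $\Delta_t(s,a)\le\min\{1,\kappa\Delta(s,a)\}\le u(s)$.*
3. *$\hat\Delta(s,a)\le\kappa\Delta(s,a)$, and if $a$ is inactive at $s$, then also $\hat\Delta(s,a)\ge\Delta(s,a)/2$.*

*Moreover, if $\Delta(s,a)>0$, the expected number of visits to $s$ while $a$ is active is at most $5\Psi/\Delta(s,a)^2$.*

Time is counted in visits because the adversary can make any state unreachable. Appendix B contains the proof.

## 4. Regret Upper and Lower Bounds

The estimator has low regret regardless of the rule used at its plug-in point.

**Theorem 4.1.** *In any $\kappa$-constrained environment, Algorithm 1 satisfies*

$$R(T)\le\min\left\{3\sqrt{\Psi HT},\ \frac{5\Psi}{\Delta_{\min}}\right\}.$$

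We prove this in Appendix C. The theorem also covers an adversary that merely keeps the sets of optimal actions fixed and keeps all other gaps above a known margin $\delta$, since such an adversary is $1/\delta$-constrained.

The next result applies to all learners. We write $\mathrm{kl}$ for the binary relative entropy.

**Theorem 4.2.** *Let $1/K<q<1-1/\kappa$, and define*

$$I=\mathrm{kl}(q,1/K),\qquad\lambda=\frac{(\kappa-1)(1-q)}q>1,\qquad\Phi=\frac{\exp\sqrt{HI\ln\lambda}}{\lambda^3\sqrt{KH^3}}.$$

*For every $H$ there is a state space with at most $H^3$ states and a single initial state for which the following hold. Both parts use oblivious $\kappa$-constrained environments with deterministic transitions.*

1. *For every $T$ and every learner, some environment forces $R(T)\ge\frac1{60}\min\{T/H,\ \Phi\sqrt T\}$.*
2. *Let $0<\Delta_0\le1/(8H^2)$ and $T\le(\Phi/(20H\Delta_0))^2$. For every learner there is an environment in which one action at the initial state is optimal, all the others have gap exactly $\Delta_0$ in every episode, and the learner fails to identify the optimal one after $T$ episodes with probability at least $3/8$.*

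The proof is in Appendix D. Estimates that are accurate within any multiplicative factor reveal which gap is zero, so the second part is also a lower bound for gap estimation. Together the two theorems give the following asymptotics.

**Corollary 4.3.** *Fix $K\ge2$, and let $H\to\infty$ with $K^H\le T\le e^{H^2}$. Let $R^*$ be the minimax regret over $\kappa$-constrained environments with at most $H^5$ states.*

1. *For every fixed $\kappa>1$, we have $e^{\Omega(\sqrt H)}\le R^*/\sqrt T\le e^{O(\sqrt{H\ln H})}$.*
2. *If $\ln H=o(\ln\kappa)$ and $\ln\kappa=o(H)$, then*
$$R^*=\exp\left((1+o(1))\sqrt{H\ln K\ln\kappa}\right)\sqrt T.$$
3. *If $\kappa=1+(\ln H)^4/H$, then $R^*/\sqrt T$ grows faster than every polynomial in $H$.*

The upper limit on $T$ serves only to absorb the factor $\ln T$. Appendix E gives the derivation.

## 5. Discussion

Gap estimation by importance weighting and implicit exploration does extend to reinforcement learning, even when all the transitions change in every episode. With windows of suitable length it is nearly optimal on the exponential scale. However, a fluctuation of the gaps that is irrelevant in bandits makes every method pay a superpolynomial price in the horizon.

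For constant $\kappa$, our upper and lower exponents differ by a factor of order $\sqrt{\ln H}$. The lower bound says nothing at $\kappa=1$, and we do not claim that the upper bound is tight as $\kappa$ approaches 1. Algorithm 1 needs an upper bound on $\kappa$, and its eliminations are irreversible, so it has no guarantee outside the $\kappa$-constrained regime. It also keeps weights on all window policies, so our results concern statistical and not computational complexity.

## A. Concentration Inequalities

In this section the random variables are adapted to a filtration, and $\mathbb E_i$ denotes conditional expectation given the past before index $i$.

**Lemma A.1** (Azuma–Hoeffding). *If each $X_i$ lies in a fixed interval of length $\ell$, then $\sum_{i=1}^n(X_i-\mathbb E_iX_i)\le\ell\sqrt{n\beta/2}$ with probability at least $1-e^{-\beta}$.*

The next lemma is the argument of Neu (2015). We repeat it because our probabilities $p_i$ are not known before the observation.

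**Lemma A.2.** *Let $x_i\in[0,1]$ and $p_i>0$ be random, and let $\gamma>0$ be fixed. With probability at least $1-e^{-\beta}$,*

$$\sum_{i=1}^n\frac{x_i}{p_i+\gamma}\le\sum_{i=1}^n\mathbb E_i\left[\frac{x_i}{p_i}\right]+\frac\beta{2\gamma}.$$

*Proof.* With $y=2\gamma x_i/p_i$, we have $\frac{2\gamma x_i}{p_i+\gamma}\le\frac y{1+y/2}\le\ln(1+y)$. Hence $\mathbb E_i\exp\big(\frac{2\gamma x_i}{p_i+\gamma}\big)\le\exp(2\gamma\mathbb E_i[x_i/p_i])$. Apply Markov's inequality to the resulting supermartingale. ∎

## B. Proof of Proposition 3.1

### B.1. The Good Event

Fix a state $s$ and one of its phases, of length $n$. Write $N=N(s)$, $\gamma=\sqrt{\beta/(nN)}$, and $k=|\mathcal A(s)|$. The set $\mathcal A(s)$ does not change during the phase.

Whenever $s$ is reached, reveal the coins for all remaining steps of its block. These coins are independent of the past and of the other randomness, and they determine whether a complete probe of $s$ starts. Let $\mathcal G_i$ contain everything determined when the $i$-th complete probe of the phase starts, including these coins and the current MDP. Let $\mathcal G_i'$ contain, in addition, the action $A_i$. If the phase is not finished by episode $T$, we pad the martingales below with zero increments.

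Let $Q_i$ be the optimal action-value function in the episode of probe $i$. Let $\chi_i$ indicate that $\pi^*$ agrees with the actions played in the window, and define

$$r_i=\mathbb E[Y_i\mid\mathcal G_i']-Q_i(s,A_i)\in[0,1].$$

For active $a$, the variable $k\mathbb 1(A_i=a)(Y_i-r_i)$ lies in $[-K,K]$ and has mean $Q_i(s,a)$ given $\mathcal G_i$. By Lemmas A.1 and A.2, except with probability $(2K+3)e^{-\beta}$, a finished phase satisfies

$$\sum_i\frac{\chi_iz_i}{p_i+\gamma}\le\sum_i\mathbb E\Big[\frac{\chi_iz_i}{p_i}\,\Big|\,\mathcal G_i'\Big]+\frac\beta{2\gamma},\qquad\sum_i\frac1{p_i+\gamma}\le\sum_i\mathbb E\Big[\frac1{p_i}\,\Big|\,\mathcal G_i'\Big]+\frac\beta{2\gamma},\tag{3}$$

$$\sum_i\big(Q_i(s,A_i)+r_i-Y_i\big)\le\sqrt{n\beta/2},\tag{4}$$

$$\Big|\sum_i\big(k\mathbb 1(A_i=a)(Y_i-r_i)-Q_i(s,a)\big)\Big|\le K\sqrt{2n\beta}\quad\text{for all }a\in\mathcal A(s).\tag{5}$$

Let $\mathcal E$ be the event that (3)–(5) hold for all finished phases of all states. A union bound over at most $ST$ phases gives $\mathbb P(\mathcal E)\ge1-1/T$.

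### B.2. Validity of the Estimates

We prove claims 1–3 on $\mathcal E$ by induction over the episodes. They hold initially. Suppose that they have held in all episodes so far, and that a phase of $s$ has just finished.

**Step 1: two conditional expectations.** Given $\mathcal G_i'$, a sequence $\tau$ of states and actions in the window has probability $p(\tau)P(\tau)$. Here $p(\tau)$ is the $\rho_s$-mass of the policies that agree with $\tau$, and $P(\tau)$ is a product of transition probabilities. For each fixed action sequence, the values $P(\tau)$ sum to 1. Therefore

$$\mathbb E[1/p_i\mid\mathcal G_i']\le N.\tag{6}$$

Let $Y'$ be the loss collected from $s$ to the end of its block, let $s'$ be the next state, and let $V$ be the optimal value function of the episode. Given the history up to $s'$, the expected remaining loss is $V(s')$ plus the expected sum of the later gaps. Only active actions are played, so by claim 2 this sum of gaps is at most $B_i$. Thus the conditional mean of $z_i$ is at most $(Y'+V(s')+H-1)/H$.

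By claim 1, the restriction of $\pi^*$ to the window has positive $\rho_s$-mass. The weight $\chi_i/p_i$ therefore turns the law of $(Y',s')$ into its law when $A_i$ is followed by $\pi^*$. Under that law, $Y'+V(s')$ has mean $Q_i(s,A_i)$. Hence

$$\mathbb E[\chi_iz_i/p_i\mid\mathcal G_i']\le\frac{Q_i(s,A_i)+H-1}H.\tag{7}$$

**Step 2: the total bias.** Let $\hat z_i(\pi)$ be the increment of $L_s^{IX}(\pi)$ in probe $i$, and let $\rho_i$ be the distribution used in that probe. Consider the sum of $\exp(-2\gamma L_s^{IX}(\pi))$ over the window policies that use only active actions. It starts at no more than $K^S\le e^\beta$, and deactivations only decrease it. Probe $i$ multiplies it by at most $\exp(-2\gamma\mathbb E_{\rho_i}\hat z_i+2\gamma^2\mathbb E_{\rho_i}\hat z_i^2)$. The term of $\pi^*$ is present throughout the phase, so

$$\sum_i\mathbb E_{\rho_i}\hat z_i\le\sum_i\frac{\chi_iz_i}{p_i+\gamma}+\frac\beta{2\gamma}+\gamma\sum_i\mathbb E_{\rho_i}\hat z_i^2.$$

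We have

$$\mathbb E_{\rho_i}\hat z_i=\frac{p_iz_i}{p_i+\gamma}\ge z_i-\frac\gamma{p_i+\gamma},\qquad\mathbb E_{\rho_i}\hat z_i^2\le\frac1{p_i+\gamma}.$$

Together with (3), (6) and (7), this gives

$$\sum_iz_i\le\sum_i\frac{Q_i(s,A_i)+H-1}H+\frac\beta\gamma+2\gamma nN+\beta.$$

Substituting the definitions of $z_i$ and $\gamma$, and adding (4), we obtain

$$\sum_ir_i\le\sum_iB_i+H\big(3\sqrt{nN\beta}+\beta\big)+\sqrt{n\beta/2}.\tag{8}$$

**Step 3: the update.** Put $\bar Q(a)=\frac1n\sum_iQ_i(s,a)$ and $\bar\Delta(a)=\bar Q(a)-\min_{b\in\mathcal A(s)}\bar Q(b)$. The action $\pi^*(s)$ is active and is optimal in every episode. So $\bar\Delta(a)$ is the average gap of $a$ over the probes, and

$$\Delta(s,a)\le\bar\Delta(a)\le\kappa\Delta(s,a).$$

By (5) and $r_i\ge0$, the errors $\hat\mu(a)-\bar Q(a)$ of all active actions lie in the interval

$$\Big[-K\sqrt{2\beta/n},\ \ K\sqrt{2\beta/n}+\tfrac Kn\textstyle\sum_ir_i\Big].$$

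If $n\ge\beta$, then (8) bounds the length of this interval by

$$K\Big(\tfrac1n\textstyle\sum_iB_i+(4H+4)\sqrt{N\beta/n}\Big)\le w.$$

It follows that $|\hat\mu(a)-\min_b\hat\mu(b)-\bar\Delta(a)|\le w$. If $n<\beta$, the same inequality holds because its left side is at most $K\le w$. In both cases

$$\hat\Delta(s,a)\le\bar\Delta(a)\le\hat\Delta(s,a)+2w.$$

In particular, $\hat\Delta(s,a)\le\kappa\Delta(s,a)$. An optimal action therefore has estimate $0<2w$ and stays active. A deactivated action satisfies $\Delta(s,a)\le\bar\Delta(a)\le2\hat\Delta(s,a)$, and its estimate never changes again. An action that stays active satisfies $\kappa\Delta(s,a)\le\kappa\bar\Delta(a)<4\kappa w$. This completes the induction.

### B.3. The Sum of the Certificates

Let $u_t$ denote the certificates in force during episode $t$.

**Lemma B.1.** *For every $c\in(0,1]$,*
$$\mathbb E\sum_{t,h}\big(u_t(s_{t,h})-c\big)_+\le\Psi/c.$$

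*Proof.* Let $c_j=c\Lambda^{j-J}\le c$, let $S_j$ be the number of states in block $j$, and define

$$U_j=\mathbb E\sum_t\sum_{h\in\text{block }j}\big(u_t(s_{t,h})-c_j\big)_+.$$

Given the history up to a visit, the visit starts a complete probe with probability at least $\frac1H(1-\frac1H)^{H-1}\ge\frac1{eH}$. Thus $U_j$ is at most $eH$ times the expectation of the same sum restricted to the visits that start complete probes. We bound this restricted sum phase by phase.

The first phase of each state contributes at most 1. Every other phase follows a phase of some length $n$, with records $B_1,\dots,B_n$, and contains at most $2n$ probes. Put $x=8H\Lambda^j\sqrt\beta$ and $b=c_j/(8\kappa K)$. The certificate during the new phase is at most $4\kappa K(\frac1n\sum_iB_i+x/\sqrt n)$, so the phase contributes at most

$$8\kappa K\Big(\sum_{i=1}^n(B_i-b)_++n\big(x/\sqrt n-b\big)_+\Big).\tag{9}$$

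Consider the first term. Each $B_i$ is a sum of fewer than $H$ certificates from blocks $j'<j$, and $c_{j'}\le c_j/\Lambda\le b/H$. So $(B_i-b)_+$ is at most the sum of the corresponding terms $(u_t(s')-c_{j'})_+$. An episode has at most one complete probe in block $j$. Summed over all states of block $j$ and all their phases, the terms $(B_i-b)_+$ therefore have expectation at most $\sum_{j'<j}U_{j'}$.

The second term vanishes unless $n<x^2/b^2$, and is at most $x\sqrt n$. Its sum over $n=1,2,4,\dots$ is at most $3.5x^2/b$ for each state.

Combining these bounds, and using $8e\kappa KH\le\Lambda-1$ and $8\kappa KH=\Lambda/3$, we get

$$\begin{aligned}U_j&\le eHS_j+8e\kappa KH\Big(\sum_{j'<j}U_{j'}+S_j\,\frac{224H^2\Lambda^{2j}\beta\cdot8\kappa K}{c_j}\Big)\\&\le(\Lambda-1)\sum_{j'<j}U_{j'}+\frac{76HS_j\beta\Lambda^{j+J+2}}c.\end{aligned}$$

The partial sums $Z_j=\sum_{j'\le j}U_{j'}$ thus obey $Z_j\le\Lambda Z_{j-1}+76HS_j\beta\Lambda^{j+J+2}/c$. Unrolling gives $Z_J\le76HS\beta\Lambda^{2J+2}/c$. Finally, $\Lambda^J\le\Lambda\Gamma$ by (2), and the sum in the lemma is at most $Z_J$. ∎

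To finish the proof of the proposition, let $\delta=\Delta(s,a)>0$. On $\mathcal E$, every visit to $s$ while $a$ is active has $(u_t(s)-\delta/2)_+\ge\delta/2$. By Lemma B.1, the expected number of such visits is at most $4\Psi/\delta^2+T\,\mathbb P(\mathcal E^c)\le5\Psi/\delta^2$. ∎

## C. Proof of Theorem 4.1

The complement of $\mathcal E$ contributes at most $H$ to (1). On $\mathcal E$, every action played has gap at most $u_t(s_{t,h})$. By Lemma B.1,

$$R(T)\le HTc+\Psi/c+H\qquad\text{for all }c\in(0,1].$$

If $\Psi\le HT$, the choice $c=\sqrt{\Psi/(HT)}$ gives $R(T)\le3\sqrt{\Psi HT}$. Otherwise this bound follows from $R(T)\le T$.

A positive gap is at least $\Delta_{\min}$. On $\mathcal E$, the gap of every action played is therefore at most $2(u_t(s_{t,h})-\Delta_{\min}/2)_+$. Lemma B.1 now gives $R(T)\le4\Psi/\Delta_{\min}+H\le5\Psi/\Delta_{\min}$. ∎

## D. Proof of Theorem 4.2

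### D.1. Costs That Cancel

The blocks in this section are unrelated to those of Algorithm 1, but they are again numbered backwards. Put

$$\xi=\frac{\ln\lambda}I,\qquad J=\max\Big\{1,\Big\lfloor\sqrt{H/\xi}-\frac1{2\xi}\Big\rfloor\Big\}.$$

Give block $j$ the length $m_j=\lfloor2(j-1)\xi\rfloor+1$. These lengths sum to at most $J(J-1)\xi+J\le H$, and we add the remaining layers to block $J$. Since $I\le\ln K$,

$$e^{-m_jI}\le\lambda^{-2(j-1)},\qquad\lambda^{J-2}\ge\frac{\exp\sqrt{HI\ln\lambda}}{\lambda^3\sqrt K}=\Phi H^{3/2}.\tag{10}$$

Fix $0<\varepsilon\le1/(8H)$ and a secret sequence $\sigma\in\{1,\dots,K\}^H$. The action at step $h$ is *right* if it equals $\sigma_h$, and *wrong* otherwise. Define

$$W_j=\varepsilon\lambda^{j-J},\qquad w_j=W_j/m_j,\qquad k_j=\lfloor qm_j\rfloor,\qquad n_j=m_j-k_j\ge(1-q)m_j.$$

Let $C_j$ be the number of right actions in block $j$. The *debt* of the block is $D_j=\min\{C_j,k_j\}w_j\le qW_j$. We set $D_{J+1}=C_{J+1}=k_{J+1}=0$.

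We assign a *cost* to each action, which will turn out to be its gap. Right actions cost 0. In block $j$, each of the first $n_j$ wrong actions costs $w_j+D_{j+1}/n_j$, and each further wrong action costs $w_j$. Since

$$\frac{D_{j+1}}{n_jw_j}\le\frac{q\lambda}{1-q}=\kappa-1,$$

every wrong action in block $j$ has cost in $[w_j,\kappa w_j]$.

Let $e_j=(C_j-k_j)_+(w_j+D_{j+1}/n_j)$. The total cost of block $j$ is $W_j-D_j+D_{j+1}-e_j$. Indeed, if $C_j\le k_j$, there are at least $n_j$ wrong actions, and the total is $(m_j-C_j)w_j+D_{j+1}$. If $C_j>k_j$, the total is $n_jw_j+D_{j+1}-e_j$, and $n_jw_j=W_j-D_j$.

The debts telescope. With $x_1=e_1+D_1$ and $x_j=e_j$ for $j\ge2$, the total cost of an episode is

$$\sum_jW_j-\sum_jx_j,\qquad\text{where}\quad0\le x_j\le W_j+D_{j+1}\le\min\{2\varepsilon,\,2\lambda W_j\}.\tag{11}$$

### D.2. The Environment

At the $i$-th step of block $j$, the *internal state* consists of $\min\{C_{j+1},k_{j+1}\}$ and the number of right actions taken so far in the block. It ranges over $\{0,\dots,k_{j+1}\}\times\{0,\dots,i-1\}$. This set does not depend on $\sigma$ and has at most $H^2$ elements, all of them reachable. In the first layer it is a singleton.

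The internal state and the action determine the next internal state. At the last step of block $j$ they also determine $x_j$. The loss at that step is $1/J$ times a Bernoulli variable with mean $\frac12-Jx_j\in[\frac14,\frac12]$. All other losses are zero, so the total loss is at most 1.

By (11), the expected loss of any action sequence equals the constant $\frac12-\sum_jW_j$ plus its total cost. Transitions are deterministic, and from every state the right actions incur no further cost. The gap of each action is therefore exactly its cost.

In each episode, the environment assigns the internal states of every layer to the observed states of that layer by a fresh, independent, uniformly random bijection. Let $\Delta(s,a)=w_j\mathbb 1(a\ne\sigma_h)$ for $s$ in layer $h$ of block $j$. For every choice of the bijections we have $\Delta\le\Delta_t\le\kappa\Delta$. The bijections can be drawn before the game, so the environment is oblivious.

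### D.3. The Information Bound

Let $\mathbb P_\sigma$ be the law of the learner's actions and observations. Every observed state is uniform on its layer and independent of everything observed before it. Let $\mathbb P_0$ be the law obtained when the states are generated in this way and all Bernoulli means equal $\frac12$. For $0\le y\le\frac14$ we have $\mathrm{kl}(\frac12,\frac12-y)\le\frac83y^2$, so the chain rule gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\sigma)\le\frac83J^2\,\mathbb E_0\sum_{t=1}^T\sum_{j=1}^Jx_{t,j}^2,$$

where $x_{t,j}$ is the value of $x_j$ in episode $t$.

Now average over a uniformly random $\sigma$. Under $\mathbb P_0$ the actions are independent of $\sigma$, so $C_j$ is binomial with parameters $m_j$ and $1/K$. For $j\ge2$, the variable $x_j$ is nonzero only if $C_j>qm_j$. By Chernoff's bound this has probability at most $e^{-m_jI}$. Then (10) and (11) bound the mean of $x_j^2$ by

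$$4\lambda^2W_j^2\lambda^{-2(j-1)}=4\varepsilon^2\lambda^{4-2J}\le\frac{4\varepsilon^2}{\Phi^2H^3}.$$

For $j=1$ the same bound follows directly from (11). As $J\le H$, the average relative entropy is at most $11T\varepsilon^2/\Phi^2$. By the inequalities of Pinsker and Jensen,

$$\varepsilon\le\frac\Phi{20\sqrt T}\quad\Longrightarrow\quad K^{-H}\sum_\sigma\mathrm{TV}(\mathbb P_0,\mathbb P_\sigma)\le\sqrt{\frac{11}{800}}<\frac18.\tag{12}$$

**Part 1.** Take $\varepsilon=\min\{1/(8H),\Phi/(20\sqrt T)\}$. Consider the fraction of wrong actions among all actions played in block $J$ during the game. Averaged over $\sigma$, its mean is $1-1/K\ge\frac12$ under $\mathbb P_0$, and hence at least $\frac38$ under $\mathbb P_\sigma$, by (12). Each such action has gap $\varepsilon/m_J$. The average regret is thus at least

$$\tfrac38\varepsilon T\ge\tfrac1{60}\min\{T/H,\ \Phi\sqrt T\}.$$

**Part 2.** Take $\varepsilon=m_J\Delta_0\le H\Delta_0$. Then $\varepsilon\le1/(8H)$, the condition of (12) holds, and every wrong action at the initial state has gap $\Delta_0$. On average over $\sigma$, a guess of $\sigma_1$ is correct with probability $1/K$ under $\mathbb P_0$, and so with probability at most $\frac58$ under $\mathbb P_\sigma$.

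In both parts, some fixed $\sigma$ and fixed sequence of bijections is at least as bad for the learner as the average. ∎

## E. Proof of Corollary 4.3

In the stated range, $S$ and $\beta$ are polynomial in $H$. Theorem 4.1 therefore gives

$$\ln(R^*/\sqrt T)\le\sqrt{H\ln K\ln(24\kappa KH)}+O(\ln(\kappa H)),$$

which proves the upper bounds in parts 1 and 2. In each application of Theorem 4.2 below we have $\ln\Phi=o(H)$. Since $T\ge K^H$, the minimum in that theorem is attained by $\Phi\sqrt T$ for large $H$.

**Part 2.** Choose $q=1-1/\ln\kappa$. Then $I\to\ln K$ and $\ln\lambda=(1+o(1))\ln\kappa$. The denominator of $\Phi$ has logarithm $O(\ln\kappa)=o(\sqrt{H\ln\kappa})$. Hence $\ln\Phi=(1+o(1))\sqrt{H\ln K\ln\kappa}$.

**Parts 1 and 3.** It suffices to treat $\kappa=1+\alpha$ with $1/H\le\alpha\le1$, because the class of environments grows with $\kappa$. Choose $q=\alpha/(2+\alpha)$, so that $\lambda=2$. Let $K'=K^r$ be the smallest power of $K$ that is at least $e^2/q$. Then

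$$\mathrm{kl}(q,1/K')\ge q\ln(qK')-q\ge\alpha/3.$$

Take the construction of Appendix D with $K'$ actions and horizon $\lfloor H/r\rfloor$. We simulate it with $K$ actions by letting the learner enter each action as $r$ digits. The observed state records the digits entered so far, and the original loss and transition occur at the last digit. Leftover layers have one state and no losses.

A digit has a positive gap exactly when it is the first digit to differ from the right action, and this gap is the cost of a wrong action. Whether a digit is the first to differ depends only on the layer and the recorded digits, and not on the episode. The simulation is therefore $\kappa$-constrained. It has at most $K'H^3+H\le H^5$ states for large $H$, and any learner for it yields a learner for the original problem with the same regret. Theorem 4.2 gives

$$\ln(R^*/\sqrt T)\ge\sqrt{\lfloor H/r\rfloor\,\alpha\ln2/3}-O(\ln H).$$

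For fixed $\alpha$, the integer $r$ is constant, and the right side is $\Omega(\sqrt H)$. For $\alpha=(\ln H)^4/H$, we have $r=O(\ln H)$, and the right side is $\Omega((\ln H)^{3/2})$. ∎
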